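# A Randomized Algorithm for General Quadratic Problems with a Linear Expected Number of Copositivity Checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze and Danninger showed that, under a non-degeneracy assumption, a quadratic function can be maximized over a polyhedron in finitely many steps based on copositivity checks. Their bound is exponential in the number $m$ of constraints. We give randomized procedures which are always finite and exact, for arbitrary real data. In expectation they use $O(m)$ checks and, apart from the checks, polynomially many arithmetic operations. If a check supplies a violating direction, matrices of order $O(n+m)$ suffice, where $n$ is the number of variables. If it answers only yes or no, we use matrices of polynomial expected order, and the number of checks cannot be lowered to $o(m)$ unless the randomized exponential time hypothesis fails. With matrices of order at most $n+1$, an expected $2^{O(\sqrt{m\log m})}$ yes/no checks suffice.

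**Key words.** Copositivity, global optimization, indefinite quadratic problems, oracle complexity, randomized algorithms.

## 1. Introduction

A general quadratic problem asks for the maximum of a quadratic function, not necessarily concave, on a polyhedron given by $m$ linear inequalities in $\mathbb R^n$. It is NP-hard even if the Hessian has only one positive eigenvalue [16]. Recognizing local solutions is NP-hard in general, too [15]. Moreover, the ability to escape from a local solution does not by itself give a short computation. In the problem

$$\sum_{j=1}^n\left(x_j^2+2^{-j}x_j\right)\to\max!\quad\text{subject to}\quad -1\le x_j\le 1,\quad 1\le j\le n,\tag{1.1}$$

all $2^n$ vertices are strict local maximizers, and their values are distinct. A method which guarantees only some improvement may thus escape $2^n-1$ times.

Bomze and Danninger [2] base their escapes on copositivity. A symmetric $q\times q$ matrix $S$ is copositive on a polyhedral cone $\Gamma$ if

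$$v^TSv\ge0\quad\text{for all }v\in\Gamma.\tag{1.2}$$

A *check of order $q$* decides (1.2), with $\Gamma$ given by linear inequalities. The routine COPOS used in [2] also returns a violating direction, if there is one. We assume nothing about which direction it returns. The main result of [2], Theorem 5, states that their algorithm is finite and exact if all basic solutions met in Lemke's method are non-degenerate. Its proof bounds the number of iterations by $O(m2^m)$.

Finiteness without non-degeneracy is known today: see [4, 22], as well as [11] for possibly unbounded problems and [17] for ordered fields. A recent finite escape method is given in [1]. For rational data, bisection on the objective value and the size bounds of [21] give a number of checks polynomial in the encoding length. The cutting plane method of [3] reaches a prescribed accuracy with a number of checks polynomial in the dimension and the number of digits required. These polynomial bounds depend on the numbers in the input or on the accuracy. We know of no earlier exact method in which the checks and the remaining work are both polynomially bounded in $n$ and $m$ alone.

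Put

$$d=\min\{n,m\},\qquad N=\sum_{i=0}^d\binom mi,\qquad \nu=\lceil\log_2N\rceil .\tag{1.3}$$

Then $\nu\le m$ and $\nu=O(d\log(2m/d))$. Our procedures are randomized, always finite, and always correct. They allow arbitrary real data, including degenerate and unbounded problems. We prove the following bounds on expected cost.

- With COPOS, $O(\nu)$ calls of order $O(n+m)$ and $O((n+m)^2\nu)$ other operations suffice (Theorem 6).
- With yes/no answers and larger matrices, $O(\nu)$ checks and polynomially many other operations suffice (Theorem 8).
- With yes/no checks of order at most $n+1$, $2^{O(\sqrt{m\log m})}$ checks suffice, and the other work is larger by at most a polynomial factor (Theorem 9).
- Under the randomized exponential time hypothesis, $o(\nu)$ yes/no checks and polynomial time do not suffice (Theorem 10).

The work inside a check is not counted, so these results do not shorten the exponential worst-case running time.

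Several tools are borrowed. Sampling by hashing with an NP oracle goes back to [19, 20], and [10] uses approximate counting to find the extreme element of an order given by a Boolean circuit. Fixing a set through its cardinality is the census technique of [14]. The sampling estimates follow the ideas of [6], and Theorem 9 applies the technique of [5]. The linear formula for the objective at Karush–Kuhn–Tucker points appears in [9], and the concave penalty for binary variables in [18].

The new difficulty comes from real data. A check detects a strict inequality, whereas complementarity is an equation, and the magnitude of the data does not bound the penalty needed to enforce it. The rounding method of [7] does not apply directly either, since the values to be compared are ratios of determinants.

Section 2 constructs a random escape step which learns the penalty as it goes. Section 3 shows how to work without violating directions. Section 4 contains the global procedures, their analysis, and the lower bound.

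## 2. Escaping to a Random Better Solution

Throughout, the problem is

$$g(x)=\tfrac12x^TQx+c^Tx\to\max!\quad\text{subject to}\quad x\in M=\{x\in\mathbb R^n:Ax\le b\},\tag{2.1}$$

where $Q$ is symmetric and $n,m\ge1$. To *solve* it means to return a global maximizer, or to report correctly that $M$ is empty or that $g$ is unbounded above on $M$. An *operation* is an arithmetic operation, a comparison, or the draw of a uniformly distributed integer. Setting up a check is counted among the operations. We use the Frank–Wolfe theorem [8]: a quadratic function bounded above on a nonempty polyhedron attains its supremum there.

**LEMMA 1.** *Let $\Pi=\{z\in\mathbb R^q:Dz\le f\}$, and let $\psi$ be a quadratic function.*

(a) *One check of order $q+1$ decides whether $\Pi$ is empty. If it is not, COPOS yields a point of $\Pi$.*

(b) *Suppose that $\Pi\ne\emptyset$, or that its description includes upper and lower bounds for all variables. Then one check of order $q+1$ decides whether $\psi$ is positive somewhere on $\Pi$. In the second case COPOS yields such a point, if there is one.*

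*Proof.* Let $\Gamma=\{(z,\omega):Dz\le\omega f,\ \omega\ge0\}$. For (a), check the form $-\omega^2$ on $\Gamma$. For (b), check the quadratic form which equals $-\omega^2\psi(z/\omega)$ for $\omega\ne0$.

Violating directions with $\omega>0$ correspond to the required points $z/\omega$. In (a) there are no others. In (b), if all variables have bounds, then $\omega=0$ forces $z=0$. If $z_0\in\Pi$, then a violating direction remains violating after a small positive multiple of $(z_0,1)$ is added. □

An *integer system* is a finite system of linear equations and weak inequalities with integer coefficients and right-hand sides. For $y\in[0,1]^p$, let $\hat y$ be a nearest binary vector. Then

$$\|y-\hat y\|_1\le\varepsilon(y):=2\sum_jy_j(1-y_j).\tag{2.2}$$

Suppose $y$ satisfies an integer system whose coefficients have modulus at most $H$, and $\varepsilon(y)<1/H$. Then $\hat y$ satisfies it too, because rounding changes each left-hand side by less than one.

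A *sample of level $\ell\ge0$* is the set

$$R=\Big\{y\in\{0,1\}^p:\ a_0+\sum_ja_jy_j\equiv0\pmod{2^\ell}\Big\},$$

where $a_0,\dots,a_p$ are independent and uniform in $\{0,\dots,2^\ell-1\}$. At level $0$ it is all of $\{0,1\}^p$. With $r=\lceil\log_2(p+1)\rceil$, a binary vector $y$ belongs to $R$ if and only if

$$a_0+\sum_{j=1}^pa_jy_j=2^\ell\sum_{i=1}^r2^{i-1}y_{p+i}\tag{2.3}$$

holds for some further binary digits $y_{p+1},\dots,y_{p+r}$.

The residues belonging to two different binary vectors are independent and uniform. Indeed, their difference contains a term $\pm a_j$ with $j\ge1$, and either residue is uniform given $a_1,\dots,a_p$. So for a fixed set $X$ and $\mu=2^{-\ell}|X|$, the number $|X\cap R|$ has mean $\mu$ and second moment at most $\mu+\mu^2$. The inequalities of Cauchy–Schwarz and Markov give

$$\frac{\mu}{1+\mu}\le\Pr(X\cap R\ne\emptyset)\le\mu.\tag{2.4}$$

Let $\mathcal I$ be the family of the $N$ sets $I\subseteq\{1,\dots,m\}$ with $|I|\le d$. We identify sets with their indicator vectors. For $I\in\mathcal I$, consider the Karush–Kuhn–Tucker system

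$$Qx+c=A^T\lambda,\quad Ax\le b,\quad\lambda\ge0,\quad (Ax)_i=b_i\ \ (i\in I),\quad\lambda_i=0\ \ (i\notin I).\tag{2.5}$$

Every global maximizer solves one of these systems, since its multipliers can be supported on linearly independent rows of $A$. Any two solutions $(x,\lambda)$ and $(x',\lambda')$ of (2.5) satisfy $x^TQx'+c^Tx'=b^T\lambda$. Taking them equal gives

$$g(x)=\tfrac12(c^Tx+b^T\lambda).\tag{2.6}$$

Exchanging them and subtracting shows that (2.6) has the same value for both. Call this value $v(I)$, and put $v(I)=-\infty$ if (2.5) has no solution.

For $\alpha\in\mathbb R$, let $C_\alpha$ be the cone of all $z=(x,\lambda,\tau,\delta)$ with

$$\begin{gathered}Qx+\tau c=A^T\lambda,\qquad s:=\tau b-Ax\ge0,\qquad\lambda\ge0,\\ 0\le\delta\le\tau,\qquad\delta+\alpha\tau\le\tfrac12(c^Tx+b^T\lambda).\end{gathered}$$

Define

$$\pi_I(z)=\sum_{i\in I}s_i+\sum_{i\notin I}\lambda_i,\qquad\kappa_\alpha(I)=\sup\{\delta:z\in C_\alpha,\ \pi_I(z)\le1\}.\tag{2.7}$$

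By the next lemma, $\kappa_\alpha(I)$ is the least penalty on $\pi_I$ which rules out an apparent improvement over $\alpha$.

**LEMMA 2.** (a) *$\kappa_\alpha(I)=\infty$ if and only if $v(I)>\alpha$.*

(b) *For $K\ge0$, we have $\kappa_\alpha(I)>K$ if and only if $\delta>K\pi_I(z)$ for some $z\in C_\alpha$.*

(c) *$\kappa_\alpha(I)$ is non-increasing in $\alpha$.*

*Proof.* The linear program (2.7) has the feasible point $0$, and $\pi_I\ge0$ on $C_\alpha$. It is therefore unbounded exactly if some $z\in C_\alpha$ has $\pi_I(z)=0$ and $\delta>0$. In that case $\tau>0$, and $(x,\lambda)/\tau$ solves (2.5) with a value above $\alpha$. Conversely, such a solution gives such a $z$, with $\tau=1$ and small $\delta$. This proves (a). Assertion (b) follows by scaling $z$, and (c) holds because $C_\alpha$ shrinks as $\alpha$ grows. □

The state of the escape method consists of a point $\bar x\in M$ and a penalty $K\ge0$. With $\alpha=g(\bar x)$, put

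$$G=\{I\in\mathcal I:v(I)>\alpha\}\ \subseteq\ V=\{I\in\mathcal I:\kappa_\alpha(I)>K\}.\tag{2.8}$$

**THEOREM 3.** *Let $R\subseteq\{0,1\}^m$ be a sample of level $\ell$, and let $r=\lceil\log_2(m+1)\rceil$. One call of COPOS of order $n+2m+r+3$ either finds a member of $V\cap R$ or shows that this set is empty.*

*Proof.* Consider the pairs $(z,y)\in C_\alpha\times[0,1]^{m+r}$ such that all coordinates of $z$ and $s$ lie in $[-1,1]$, and $y$ satisfies (2.3) and $\sum_{i\le m}y_i\le d$. Apply Lemma 1(b) to this polytope and to

$$\psi(z,y)=\delta-K\sum_{i=1}^m\big[y_is_i+(1-y_i)\lambda_i\big]-(K+2^{\ell+r})\,\varepsilon(y).$$

If $I\in V\cap R$, take the corresponding binary $y$, and scale down the point $z$ of Lemma 2(b) until it satisfies the bounds. Then $\psi(z,y)>0$.

Conversely, let $\psi(z,y)>0$. Since $\delta\le1$, we have $\varepsilon(y)<2^{-\ell-r}$. Thus $\hat y$ satisfies the two integer constraints, and $I=\{i\le m:\hat y_i=1\}$ lies in $\mathcal I\cap R$. As $|s_i-\lambda_i|\le1$, the sum in $\psi$ differs from $\pi_I(z)$ by at most $\varepsilon(y)$. Hence $\delta-K\pi_I(z)\ge\psi(z,y)>0$, and $I\in V$. □

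This gives the following step.

**RANDESC($\ell$)**

1. Draw a new sample $R$ of level $\ell$ and apply Theorem 3. If $V\cap R=\emptyset$, return "failure".
2. For the set $I$ obtained, apply Lemma 1(a) to (2.5). If this gives a solution with $g(x)>\alpha$, replace $\bar x$ by $x$ and return "success".
3. Otherwise $\kappa_\alpha(I)$ is finite. Compute it by applying Lemma 1(a) to the system expressing primal feasibility, dual feasibility and equal objective values for (2.7). Replace $K$ by $\kappa_\alpha(I)$ and return "success".

The step uses at most three calls of COPOS, all of order $O(n+m)$. Neither $G$ nor $V$ ever grows.

## 3. Using Counts Instead of Directions

With yes/no answers, reading off a single member of $\mathcal I$ already takes about $\nu$ checks, so we cannot afford to do it at every escape. Instead we leave the intermediate solutions unknown and record only how many there are. For this we need a check which can solve real linear systems and compare their solutions.

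Let $Y\subseteq\{0,1\}^p$ be defined by an integer system. Let $B(y)=B_0+\sum_jy_jB_j$ with real $q\times q$ matrices $B_j$, let $f\in\mathbb R^q$, and let $Dz>h$ be a finite system of strict inequalities. Call $y\in Y$ *admissible* if $B(y)$ is nonsingular and $z(y)=B(y)^{-1}f$ satisfies $Dz(y)>h$. In this section, "polynomial" refers to $p$, $q$ and the number of constraints.

**LEMMA 4.** *One yes/no check, set up with polynomially many operations, decides whether an admissible vector exists.*

*Proof.* We use the maximum norm and the associated row-sum norm. Let $H\ge1$ bound $\|B_j\|$, $\|D\|$, $\|f\|$ and the moduli of the coefficients of the integer system.

Take variables $y\in[0,1]^p$ and $\sigma,\rho\in[0,1]$, and $q\times q$ matrices $X,X_1,\dots,X_p$ with entries in $[-1,1]$. Impose the integer system on $y$, together with

$$\begin{gathered}|X_j|\le y_j,\qquad|X_j-X|\le1-y_j\qquad\text{(entrywise)},\\ B_0X+\sum_jB_jX_j=\sigma\,\mathrm{Id},\qquad DXf-\sigma h\ge\rho\mathbf 1.\end{gathered}\tag{3.1}$$

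These constraints are linear. Apply Lemma 1(b) with $\psi=\sigma\rho-2q^2H^3\varepsilon(y)$.

If $y$ is admissible, take $X=\sigma B(y)^{-1}$ and $X_j=y_jX$, with first $\sigma>0$ and then $\rho>0$ small enough. This is a feasible point with $\psi>0$.

Conversely, let $\psi>0$ at a feasible point. Then $\sigma,\rho>0$ and $\varepsilon(y)<1/H$, so $\hat y\in Y$. By (3.1), the entries of $\hat y_jX-X_j$ have modulus at most $|y_j-\hat y_j|$. Hence

$$B(\hat y)X=\sigma\,\mathrm{Id}+E,\qquad\|E\|\le qH\varepsilon(y)<\frac{\sigma\rho}{2qH^2}\le\frac\sigma2.$$

It follows that $B(\hat y)$ is nonsingular, with $\|B(\hat y)^{-1}\|\le2\|X\|/\sigma\le2q/\sigma$. Moreover,

$$\sigma\big(Dz(\hat y)-h\big)=DXf-\sigma h-DB(\hat y)^{-1}Ef.$$

The last term has norm at most $H^2(2q/\sigma)\|E\|<\rho$. So $Dz(\hat y)>h$, and $\hat y$ is admissible. □

Now let the *score* of an admissible $y$ be a given linear function of $z(y)$, and let the *key* of $y$ be the integer $\sum_j2^jy_j$. Assume that

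$$\begin{gathered}|Y|\le2^k\text{ with }1\le k\le p,\text{ and that both }|Y|\text{ and, for any }t,\text{ the member of }Y\\ \text{with the }t\text{-th smallest key can be computed with polynomially many operations.}\end{gathered}\tag{3.2}$$

Take independent samples $R_k,\dots,R_0$, where $R_\ell$ has level $\ell$. Let $W_{k+1}$ be the set of admissible vectors. For $\ell=k,\dots,0$ define

$$\begin{gathered}T_\ell=W_{\ell+1}\cap R_\ell,\qquad t_\ell=|T_\ell|,\\ W_\ell=\{y\in W_{\ell+1}:y\text{ scores higher than every member of }T_\ell\}.\end{gathered}$$

A *chain* consists of lists $L_k,\dots,L_\ell$ of admissible vectors with two properties:

- the members of $L_j$ lie in $R_j$ and have strictly increasing keys;
- every member of $L_j$ scores higher than every member of $L_i$ for $i>j$.

Consider a chain with list lengths $(t_k,\dots,t_{\ell+1},t)$. If $L_i$ lists $T_i$ for all $i>j$, then all members of $L_j$ lie in $T_j$. By downward induction and comparison of cardinalities, $L_j$ lists exactly $T_j$ for every $j>\ell$. Conversely, the sets $T_j$ form a chain. Therefore

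$$\text{a chain with lengths }(t_k,\dots,t_{\ell+1},t)\text{ exists if and only if }t\le t_\ell.\tag{3.3}$$

The existence of a chain with given lengths is an instance of Lemma 4. Take one copy of $y$ for each list entry, and place the corresponding copies of $B(y)$ on a block diagonal. The conditions on samples and keys form an integer system, with auxiliary digits as in (2.3). The conditions on scores are strict linear inequalities.

**BEST**

1. Draw new samples. For $\ell=k,\dots,0$, find $t_\ell$ by testing (3.3) for $t=1,2,\dots$ up to the first negative answer. In the $i$-th attempt at this step, start again as soon as the total count exceeds $3(k+1)2^i$.
2. If all $t_\ell$ vanish, report that no vector is admissible. Otherwise let $\ell$ be the least index with $t_\ell>0$. The chain with lengths $(t_k,\dots,t_\ell)$ is unique. Find a position of highest score in $L_\ell$ by $t_\ell-1$ checks, each adding one comparison of two scores to the chain conditions.
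3. Identify the vector in that position by bisection in $Y$. This takes at most $k$ checks, each adding a bound on its key.

**THEOREM 5.** *Under (3.2), BEST always terminates. It returns an admissible vector of highest score, or reports correctly that none is admissible. In expectation it uses $O(k)$ yes/no checks and polynomially many operations.*

*Proof.* We have $T_0=W_1$, so $W_0=\emptyset$. Thus no admissible vector scores higher than all members of $T_k\cup\dots\cup T_0$. If this union is empty, no vector is admissible. Otherwise the nonempty $T_\ell$ of least index contains a vector of highest score. The sets $T_\ell$ are disjoint, so the total count is at most $|Y|$, which bounds the number of attempts.

We show that $\mathbb E\,t_\ell\le3$ for all $\ell$. Clearly $\mathbb E\,t_\ell=2^{-\ell}\,\mathbb E|W_{\ell+1}|$, so $\mathbb E\,t_k\le1$. Fix $W_{\ell+1}$ and sort it by decreasing score. If $|W_\ell|\ge j$, then $R_\ell$ misses the first $j$ members. By (2.4), this has probability at most $1/(1+2^{-\ell}j)$. Summing over $j$ gives

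$$\mathbb E\big(|W_\ell|\ \big|\ W_{\ell+1}\big)\le2^\ell\ln\big(1+2^{-\ell}|W_{\ell+1}|\big).$$

Jensen's inequality yields $\mathbb E\,t_{\ell-1}\le2\ln(1+\mathbb E\,t_\ell)$. Since $2\ln4<3$, the claim follows by induction.

By Markov's inequality, attempt $i$ is abandoned with probability at most $2^{-i}$. It is therefore reached with probability at most $2^{-i(i-1)/2}$. Including steps 2 and 3, it uses $O(2^ik)$ checks and a number of operations bounded by a polynomial times $2^{O(i)}$. Summation over $i$ proves both bounds. □

## 4. Finite Global Optimization Procedures

The first procedure repeats RANDESC. Its level performs a random walk which follows the unknown number $\log_2|V|$.

**DIRGLOBAL**

1. Find $\bar x\in M$ by Lemma 1(a), or stop because $M$ is empty. Put $K=0$ and $\ell=\nu+3$.
2. Call RANDESC($\ell$). After a success replace $\ell$ by $\min\{\ell+1,\nu+3\}$, and after a failure by $\ell-1$. Repeat while $\ell\ge0$.
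3. Use Lemma 1(b) to decide whether $g(x)>g(\bar x)$ for some $x\in M$. If so, report that (2.1) is unbounded. Otherwise return $\bar x$.

**THEOREM 6.** *For arbitrary real data, DIRGLOBAL always terminates and solves (2.1). Whichever violating directions COPOS returns, it uses in expectation $O(\nu)$ calls of COPOS, all of order $O(n+m)$, and $O((n+m)^2\nu)$ other operations.*

*Proof.* Each success removes the set $I$ from $G$ or from $V$. Hence there are at most $2N$ successes, and the number of iterations is bounded. Step 2 ends with a failure at level $0$, so then $G=V=\emptyset$. If (2.1) has a global maximizer, it follows that $\bar x$ is one. Otherwise (2.1) is unbounded by the Frank–Wolfe theorem. Thus step 3 is correct.

Let $u=\log_2|V|$ and $w=\log_2|G|$, with the value $-1$ for an empty set. Put

$$\Phi=841(u+w+2)+|\ell-u|\ \ge0.$$

Initially $\Phi=O(\nu)$. Suppose an iteration changes $\ell$ to $\ell'$ and decreases $u+w$ by $\Delta\ge0$. Then $\Phi$ changes by at most

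$$|\ell'-u|-|\ell-u|-840\,\Delta,\tag{4.1}$$

where $u$ is the value before the iteration. We show that (4.1) has conditional expectation at most $-1/2$ in every state. If $V=\emptyset$, it equals $-1$. Otherwise put $\mu=2^{u-\ell}$ and use (2.4).

*Case 1: $\mu<1/4$.* Here $\ell>u+2$, and a failure has probability at least $3/4$. The expectation is at most $-3/4+1/4$.

*Case 2: $\mu>4$.* Here $\ell<u-2$, so the upper limit on $\ell$ is not reached. A success has probability at least $4/5$, and the expectation is at most $-4/5+1/5$.

*Case 3: $1/4\le\mu\le4$.* Call $I\in G$ *weak* if fewer than $|V|/20$ sets $J\in G$ satisfy $v(J)\le v(I)$. Call $I\in V\setminus G$ *weak* if fewer than $|V|/20$ sets $J\in V$ satisfy $\kappa_\alpha(J)\le\kappa_\alpha(I)$. There are fewer than $|V|/20$ weak sets of each kind, as one sees by considering the one with the largest value. Hence $V\cap R$ is nonempty and contains no weak set with probability at least

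$$\frac\mu{1+\mu}-\frac\mu{10}\ge\frac\mu{10}\ge\frac1{40}.$$

In this event, whichever $I$ is returned, $G$ or $V$ loses at least a twentieth of its members. Then $\Delta\ge\log_2(20/19)>1/14$. The expectation of (4.1) is thus at most $1-840/560=-1/2$.

Summing over the iterations shows that their expected number is at most twice the initial value of $\Phi$. Each takes at most three calls and $O((n+m)^2)$ operations. □

For yes/no checks we first remove the lines contained in $M$.

**REDUCE**

1. By symmetric Gaussian elimination, find a basis $u_1,\dots,u_t$ of $\ker A$ with $u_i^TQu_j=0$ for $i\ne j$. Complete it to a basis of $\mathbb R^n$ by the columns of a matrix $U$, and write $x=U\xi+\sum_j\theta_ju_j$.
2. Substitute $\theta_j=-u_j^T(QU\xi+c)/(u_j^TQu_j)$ if $u_j^TQu_j<0$, and $\theta_j=0$ otherwise. Return the resulting quadratic problem in $\xi$, with the constraints $AU\xi\le b$.

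The variables $\theta_j$ are unconstrained, and

$$g(x)=g(U\xi)+\sum_j\Big[\theta_ju_j^T(QU\xi+c)+\tfrac12\theta_j^2u_j^TQu_j\Big].$$

If $g$ is bounded above on $M$, then for feasible $\xi$ every bracket with $u_j^TQu_j\ge0$ vanishes identically in $\theta_j$. The substitution maximizes the other brackets. So REDUCE preserves feasibility, and it preserves the optimal value whenever that is finite.

We keep the notation (2.1) for the reduced problem, with $d$, $N$ and $\nu$ unchanged. Its matrix $A$ has at most $d$ columns, and they are linearly independent. Put $F_J=\{x\in M:(Ax)_i=b_i\text{ for }i\in J\}$.

**LEMMA 7.** *Let $A$ have full column rank. Among the maximizers of $g$ on $F_J$, let $x$ have the largest number of active constraints. Put $L=\{u:(Au)_i=0\text{ for all }i\text{ active at }x\}$. Then $Qx+c$ is orthogonal to $L$, and $Q$ is negative definite on $L$.*

*Proof.* Small moves from $x$ within $L$ stay in $F_J$. This gives the orthogonality and negative semidefiniteness. If $u\in L\setminus\{0\}$ had $u^TQu=0$, then $g$ would be constant on the line $x+\mathbb Ru$. Since $Au\ne0$, this line would contain a maximizer with more active constraints. □

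Let $Y$ consist of the pairs $(y,y')\in\{0,1\}^{2m}$ with $\sum_iy_i\le d$ and $\sum_iy'_i=1$. Then $|Y|=mN\le2^{2\nu}$. The members of $Y$ with prescribed leading digits are counted by sums of binomial coefficients. So the member with a given rank can be found digit by digit, and (3.2) holds with $k=2\nu$.

For $B(y,y')z=f$ we take the following square system in $z=(x,\lambda,s,\zeta)$:

$$\begin{gathered}Qx-A^T\lambda=-c,\qquad Ax+s=b,\\ y_is_i+(1-y_i)\lambda_i=0\quad(1\le i\le m),\qquad\zeta-\sum_iy'_is_i=0.\end{gathered}\tag{4.2}$$

Whether it is nonsingular depends only on $y$, and its solutions satisfy (2.6). Feasibility means $s\ge0$, which is not a strict inequality. We therefore run BEST twice, the first time to find the smallest violation that occurs.

**BITGLOBAL**

1. Call REDUCE.
2. Call BEST for (4.2), with the condition $\zeta<0$ and the score $\zeta$. Let $-\gamma$ be the highest score, or put $\gamma=1$ if no pair is admissible.
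3. Call BEST for (4.2), with the conditions $s_i>-\gamma$ for all $i$ and the score $\frac12(c^Tx+b^T\lambda)$. If no pair is admissible, report that $M$ is empty. Otherwise solve (4.2) for the pair returned, and transform its solution back to a point $\bar x$ of the original problem.
4. Perform step 3 of DIRGLOBAL on the original problem.

**THEOREM 8.** *For arbitrary real data, BITGLOBAL always terminates and solves (2.1). In expectation it uses $O(\nu)$ yes/no checks and a number of other operations polynomial in $n$ and $m$. For rational data, its expected running time outside the checks is also polynomial in the Turing model.*

*Proof.* By step 2, no nonsingular system (4.2) has a slack in $(-\gamma,0)$. So the pairs admissible in step 3 are exactly those for which (4.2) is nonsingular and its solution is feasible.

Suppose the reduced problem has a maximizer. Choose $x$ as in Lemma 7 with $J=\emptyset$, and let $y$ indicate a maximal linearly independent set $I$ of rows active at $x$. Then $L=\ker A_I$, and the orthogonality in Lemma 7 extends $x$ to a solution of (4.2).

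This system is nonsingular. Indeed, the $x$-part $u$ of a homogeneous solution satisfies $A_Iu=0$ and $Qu=A_I^T\lambda_I$. Hence $u^TQu=0$, so $u=0$, and then $\lambda$, $s$ and $\zeta$ vanish too. Thus step 3 finds a maximizer of the reduced problem.

If $M$ is merely nonempty, the reduced polyhedron has a vertex. The same argument with $L=\{0\}$ shows that step 3 finds a feasible point. Consequently $\bar x$ is feasible, and it is optimal whenever the original problem is bounded. This justifies step 4.

The bounds follow from Theorem 5. For rational data, Gaussian elimination and the construction in Lemma 4 produce only numbers of polynomial length. □

Both procedures use larger matrices than [2]. If we insist on order at most $n+1$, a subexponential bound is still available. After REDUCE, divide $\{1,\dots,m\}$ into $e=\lceil m/\beta\rceil$ blocks $P_1,\dots,P_e$ of size at most $\beta$. Let $\alpha$ be the best value found so far, initially $-\infty$. By Lemma 1, two checks decide whether $g>\alpha$ somewhere on a given face.

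**FACE($I,j$)**

1. If $j<e$, run through the subsets $J\subseteq P_{j+1}$ by decreasing cardinality, taking those of equal cardinality in random order. Whenever $g>\alpha$ somewhere on $F_{I\cup J}$, call FACE($I\cup J,j+1$).
2. If $j=e$, compute the stationary point of $g$ on $\{x:A_Ix=b_I\}$. If there is not exactly one, or it is infeasible, or a check shows that $F_I$ contains a better point, stop: (2.1) is unbounded. Otherwise store it as $\bar x$ and put $\alpha=g(\bar x)$.

**THEOREM 9.** *For arbitrary real data and $m\ge2$, problem (2.1) is solved by an always finite procedure with an expected $2^{O(\sqrt{m\log m})}$ yes/no checks of order at most $n+1$. The expected number of other operations obeys the same bound, multiplied by a polynomial in $n$ and $m$.*

*Proof.* Test whether $M$ is empty. If it is not, call REDUCE and FACE($\emptyset,0$), transform $\bar x$ back, and finish with step 3 of DIRGLOBAL on the original problem.

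We verify two invariants in the order of execution.

- On entering FACE($I,j$), we have $g>\alpha$ somewhere on $F_I$, but $g\le\alpha$ on $F_{I\cup\{i\}}$ for all $i\in(P_1\cup\dots\cup P_j)\setminus I$.
- On returning from it, we have $g\le\alpha$ on $F_I$.

In step 1, the first invariant passes to each recursive call because larger sets $J$ are treated earlier. The second holds because $J=\emptyset$ is among the sets treated.

In step 2, suppose $g$ is bounded above on $F_I$. By the first invariant, every maximizer on $F_I$ has active set exactly $I$. By Lemma 7 it is the unique stationary point. So a stop in step 2 is correct. Otherwise $\alpha$ increases and the second invariant holds. This proves correctness.

A set $J$ causes a recursive call only if the supremum of $g$ on $F_{I\cup J}$ exceeds the suprema for all earlier sets of the same cardinality. For the $t$-th set in a random order, this has probability at most $1/t$. There are at most $2^\beta$ sets of each of at most $\beta+1$ cardinalities. So each call causes at most $(\beta+1)^2$ direct recursive calls in conditional expectation.

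The expected number of checks is therefore $O(2^\beta(\beta+1)^{2e})$, with polynomial work for each. Take $\beta=\lceil\sqrt{m\log_2m}\,\rceil$. □

We turn to the lower bound. The *randomized exponential time hypothesis* says that, for some $\eta>0$, no randomized algorithm with error probability at most $1/3$ decides 3-satisfiability with $w$ variables in time $O(2^{\eta w})$. By the sparsification lemma of [12] and the standard reduction, it implies the same statement, with another $\eta$, for subset sum problems with $w$ integers of $O(w)$ bits each. The proof below uses a product of polygons, as does the hardness proof in [13].

**THEOREM 10.** *Assume the randomized exponential time hypothesis, and fix an integer $a\ge1$. No randomized algorithm solves all rational problems (2.1) with $m=5n^a$ using an expected $o(\nu)$ yes/no checks and expected polynomial time, in the Turing model, outside the checks.*

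*Proof.* Take a subset sum problem with $w$ integers and target $t$. Put $j(k)=2+\lceil(a-1)\log_2k\rceil$, and let $k$ be minimal with $kj(k)\ge w$. Then $kj(k)=O(w)$.

Divide the integers into $k$ groups of size at most $j(k)$. Let $\Pi_i$ be the convex hull of the points $(\xi,\xi^2)$, where $\xi$ runs through the subset sums of group $i$. It is described by at most $2^{j(k)}\le8k^{a-1}$ inequalities. Consider

$$\sum_{i=1}^k(\xi_i^2-\chi_i)\to\max!\quad\text{subject to}\quad(\xi_i,\chi_i)\in\Pi_i\ \ (1\le i\le k),\qquad\sum_i\xi_i=t.\tag{4.3}$$

On $\Pi_i$ we have $\xi_i^2\le\chi_i$, with equality only at the generating points. So (4.3) has optimal value zero exactly if the subset sum problem is solvable. It has $n=2k$ variables and at most $8k^a+2\le5n^a$ inequalities. Repeat inequalities until $m=5n^a$. Then $\nu=O(kj(k))=O(w)$.

Suppose an algorithm as in the statement exists. For large $w$, Markov's inequality shows that with probability at least $2/3$ it stops within a fixed polynomial time bound, after at most $\eta w/2$ checks.

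Draw its random bits once. For every binary string of length $\lfloor\eta w/2\rfloor$, run it up to this time bound, using the string in place of the answers to the checks. Accept if some run returns a feasible point of value zero. This never accepts an unsolvable instance, and it accepts a solvable one with probability at least $2/3$. Its running time is $2^{\eta w/2}$ times a polynomial, a contradiction. □

**EXAMPLE.** Even a problem in one variable shows why DIRGLOBAL must learn its penalty. Maximize $g(x)=x$ subject to $x\le1$ and $x\le1+\theta$, where $0<\theta<1$, starting from $\bar x=0$. Then (2.7) gives

$$\kappa_0(\emptyset)=1,\qquad\kappa_0(\{2\})=1/\theta,\qquad\kappa_0(\{1\})=\infty.$$

The data stay bounded as $\theta\to0$, but the penalty needed to exclude $\{2\}$ does not. If COPOS first delivers $\{2\}$, the procedure sets $K=1/\theta$, and only $\{1\}$ remains in $V$. The next success gives $\bar x=1$. Since $\kappa_1(\{1\})=\theta/2<K$, the set $V$ is now empty. The near-degeneracy has cost one success, however small $\theta$ is.

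Theorems 8 and 10 determine the order of the number of yes/no checks for $m=5n^a$, subject to the stated hypothesis. The lower bound does not cover checks which return directions. We have not shown that the randomization can be removed, nor that polynomially many checks of order $n+1$ suffice for real data.
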